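# Learning from Positive and Negative Examples: Exhaustive Search Is Optimal

Claude

*Autonomous unpublished manuscript*

**Abstract.** Deciding whether a labelled sample is consistent with a $k$-state deterministic finite automaton (DFA) is NP-complete, already over two letters. Over a fixed alphabet of $\sigma\ge2$ letters, exhaustive search solves the problem in time $k^{(\sigma-1+o(1))k}$ times the sample size. We prove that the constant $\sigma-1$ is optimal under the Strong Exponential Time Hypothesis (SETH). For binary alphabets, the complexity is therefore $k^{(1\pm o(1))k}$. Under randomized SETH, the same time is needed for much weaker tasks. These include telling $k$ states from $s^{1-\varepsilon}$ states on samples of size $s$, telling a $k$-state DFA from the absence of any two-way alternating automaton with $k^{\delta k}$ states, and weak PAC learning with DFAs of unrestricted size as hypotheses.

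**Keywords:** Automata Learning, Fine-Grained Complexity, Hardness of Approximation

## 1. Introduction

An instance of the *DFA-consistency problem* (DFA-Con) consists of positive examples $P$, negative examples $N$ and a number $k$. One has to decide whether a DFA with at most $k$ states classifies every example correctly.

The classical hardness proofs of Gold (1978) and Angluin (1978) concern Mealy machines. Lingg, de Oliveira Oliveira and Wolf (2022) exposed errors in two adaptations of Gold's proof and established NP-completeness for DFAs over a binary alphabet. Dumitru, Yoshinaka and Shinohara (2026) extended this to samples formed by the prefixes of one binary word. Approximation is hard as well. Pitt and Warmuth (1993) ruled out any polynomial in the optimum, even if the output may be nondeterministic. Chalermsook, Laekhanukit and Nanongkai (2014) obtained the factor $s^{1-\varepsilon}$ for samples of size $s$, and deduced that DFAs are not properly PAC learnable in polynomial time unless NP = RP.

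These theorems exclude polynomial time, but leave room for algorithms far faster than exhaustive search. Fernau, Heggernes and Villanger (2015) studied the problem with $k$ as a parameter, under exponential-time hypotheses. Their reduction for binary alphabets is one of the two refuted by Lingg et al. We know of no earlier result that determines the constant in the exponent of the running time.

We determine this constant, under SETH, for every fixed alphabet with at least two letters (Theorem 1). Under randomized SETH, we show that approximation and proper learning have the same constant (Theorem 2). As a by-product, the Pitt–Warmuth bound extends to two-way alternating automata unless NP = RP (Corollary 3).

Several ingredients are borrowed.

- Forcing the shape of a DFA by unary examples is the device of Gold and of Lingg et al.
- Lemmas 5 and 6 are a variant of the Reed–Solomon power-sum reduction of OpenAI (2026) for nearest codeword and closest vector. That method was developed further by Hair and Sahai (2026) and by Song (see Gao, 2026). We claim no novelty for it, and include a proof because we need a particular form, also for exponentially large gaps.
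- Hiding a bit in a random combination of parity checks appears in the witness encryption of Barta, Ishai, Ostrovsky and Wu (2020). Hirahara (2022) uses secret sharing in a related way to prove hardness of learning.

What we add is a way to store almost $(\sigma-1)k\log k$ bits in $k$ states and to compute with them, using only a constant number of extra states.

Section 2 fixes the notation, Section 3 treats the exact problem, and Section 4 treats approximation and learning. Section 5 returns to the earlier reductions.

## 2. Preliminaries

Fix an alphabet $\Sigma$ with $\sigma\ge2$ letters, two of which are $a$ and $b$. Logarithms are binary, and DFAs are complete. A *sample* is a pair $(P,N)$ of disjoint finite sets of words. Its *size* is $s=\sum_{w\in P\cup N}(|w|+1)$. An automaton is *consistent* with the sample if it accepts all of $P$ and none of $N$. We write $\mathrm{opt}$ for the least number of states of a consistent DFA. The prefix tree shows that $\mathrm{opt}\le s+1$.

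**Definition (DFA-Con).**
*Input:* A sample $(P,N)$ over $\Sigma$ and an integer $k$.
*Question:* Is $\mathrm{opt}\le k$?

A *two-way alternating automaton* (2AFA) reads its input between two endmarkers, starts on the left one, and moves its head by at most one cell per step. Each state is existential or universal. The *winning* configurations form the least set that contains

- every configuration with an accepting state on the right endmarker,
- every existential configuration with some successor in the set, and
- every universal configuration with all successors in the set.

The input is accepted if the initial configuration is winning. Deterministic and nondeterministic automata are special cases. There are $2^{O(K^2)}$ 2AFAs with at most $K$ states.

*SETH* (Impagliazzo and Paturi, 2001) states that for every $\alpha>0$ there is an $\ell$ such that satisfiability of $\ell$-CNF formulas in $n$ variables cannot be decided in time $O(2^{(1-\alpha)n})$. *Randomized SETH* states the same for bounded-error algorithms. We treat $\ell$ as a constant and assume that the clauses are distinct and nonempty, so there are $n^{O(1)}$ of them.

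Both reductions store an assignment in a table. Let $t\ge3$ be the least integer with $(\sigma-1)\,t\,\lfloor\log(t-1)\rfloor\ge n$. By minimality, any $k$ with $t\le k\le t+O(1)$ satisfies
$$(\sigma-1)\,k\log k=(1+o(1))\,n.\tag{1}$$
A *cell* is a pair $(i,c)$ with $0\le i<t$ and $c\in\Sigma\setminus\{a\}$. A *table* $\tau$ gives each cell a value in $\{1,\dots,t-1\}$. Assign to each variable its own position among the lowest $\lfloor\log(t-1)\rfloor$ bits of the cell values. Then every table $\tau$ defines an assignment $x(\tau)\in\{0,1\}^n$, and every assignment arises in this way.

## 3. Main Result

**Theorem 1.** *Over a fixed alphabet of size $\sigma\ge2$, DFA-Con can be solved in time $k^{(\sigma-1+o(1))k}\cdot s$. Unless SETH fails, it cannot be solved in time $O(k^{(\sigma-1-\varepsilon)k}s^{\kappa})$ for any constants $\varepsilon>0$ and $\kappa$.*

The upper bound is the standard enumeration. We may assume that all $j\le k$ states are reachable, and number them in the order in which breadth-first search discovers them. Exactly $j-1$ of the $\sigma j$ transitions discover a new state, and the numbering determines their targets. So at most $2^{\sigma j}j^{(\sigma-1)j+1}$ transition functions have to be tried. For each of them, we test whether a positive and a negative example end in the same state.

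For the lower bound, we map an $\ell$-CNF formula $\varphi$ with $n$ variables and $m$ clauses, in polynomial time, to an instance with $k=t+2$, $|N|=O(t)$ and $|P|=O(mt^\ell)$.

For a cell $(i,c)$ and $1\le j\le t-1$, let
$$\mathrm{test}(i,c,j)=a^i\,c\,a^{t-j}\,b\,a^t\,b.$$
Consider a clause whose variables lie in the cells $(i_1,c_1),\dots,(i_r,c_r)$, where $r\le\ell$. For each choice of values $j_1,\dots,j_r$ for these cells that falsifies the clause, form the word
$$\mathrm{test}(i_1,c_1,j_1)\cdots\mathrm{test}(i_r,c_r,j_r).$$
Let $P_\varphi$ be the set of these words, over all clauses. Put
$$
\begin{aligned}
P&=\{a^{t+1}\}\cup\{a^{t+1}c\mid c\in\Sigma\}\cup\{a^ica^t\mid (i,c)\text{ a cell}\}\cup P_\varphi,\\
N&=\{a^i\mid 0\le i\le t\}\cup\{a^tca^t\mid c\ne a\}\cup\{a^ica\mid (i,c)\text{ a cell}\}.
\end{aligned}
$$
These sets are disjoint.

We first describe the intended automata. For a table $\tau$, the DFA $A_\tau$ has states $q_0,\dots,q_{t+1}$ and initial state $q_0$. Its only accepting state is the sink $q_{t+1}$. The other transitions are
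$$
\delta(q_i,a)=q_{i+1}\ \ (i\le t),\qquad \delta(q_i,c)=q_{\tau(i,c)}\ \ (i<t,\ c\neq a),\qquad \delta(q_t,c)=q_0\ \ (c\ne a).
$$

The word $\mathrm{test}(i,c,j)$ leads from $q_0$ back to $q_0$ if $\tau(i,c)=j$, and to the sink otherwise. Indeed, the prefix $a^ic$ leads to $q_{\tau(i,c)}$, and there are three cases.

- If $\tau(i,c)>j$, then $a^{t-j}$ leads to the sink.
- If $\tau(i,c)=j$, then $a^{t-j}$ leads to $q_t$, and $ba^tb$ leads on to $q_0$.
- If $\tau(i,c)<j$, then $a^{t-j}$ leads to a state of index below $t$. The next $b$ leads to a state of index at least $1$, and $a^t$ leads to the sink.

Hence $A_\tau$ rejects a word of $P_\varphi$ exactly when all of its tests match $\tau$. Consequently,
$$A_\tau\text{ accepts all of }P_\varphi\iff x(\tau)\text{ satisfies }\varphi.\tag{2}$$

Suppose that $\varphi$ is satisfiable, and choose $\tau$ such that $x(\tau)$ satisfies it. Every table automaton classifies the examples outside $P_\varphi$ correctly, because all cell values lie between $1$ and $t-1$. By (2), $A_\tau$ is consistent.

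Conversely, let $A$ be a consistent DFA with at most $t+2$ states. Let $q_i$ be the state reached by $a^i$, for $0\le i\le t+1$. For $i<j$, the word $a^{t+1-j}$ is accepted from $q_j$ and rejected from $q_i$. So these states are distinct, they are all the states of $A$, and only $q_{t+1}$ accepts. The examples $a^{t+1}c$ make $q_{t+1}$ a sink.

It follows that $a^t$ is accepted from $q_j$ exactly when $j\ge1$, and $a$ is rejected from $q_j$ exactly when $j\le t-1$. The examples $a^tca^t$ therefore force $\delta(q_t,c)=q_0$. The examples $a^ica^t$ and $a^ica$ force $\delta(q_i,c)\in\{q_1,\dots,q_{t-1}\}$ for every cell. Thus $A=A_\tau$ for some table $\tau$, and $x(\tau)$ satisfies $\varphi$ by (2).

By (1), an algorithm with running time $O(k^{(\sigma-1-\varepsilon)k}s^\kappa)$ would decide $\ell$-CNF satisfiability in time $2^{(1-\varepsilon/(\sigma-1)+o(1))n}$ for every $\ell$. This contradicts SETH. $\square$

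## 4. Approximation and Learning

The proof above relies on the automaton having no spare state. We now show that the running time bound survives when the automaton may be exponentially larger.

A *weak proper learner* receives $k$, a length bound $L$, and random examples. The examples come from an arbitrary distribution on words of length at most $L$ and are labelled by an unknown $k$-state DFA. With probability at least $2/3$, the learner must output a DFA, of any size, with error at most $1/2-1/k$. Exhaustive search on $O(k\log k)$ examples achieves any constant error in time $k^{(\sigma-1+o(1))k}L$, by Occam's razor (Blumer et al., 1987).

**Theorem 2.** *Assume randomized SETH, and fix $\sigma\ge2$, $0<\varepsilon<1$ and $\kappa\ge1$. There is a $\delta>0$ such that no bounded-error algorithm with running time $O(k^{(\sigma-1-\varepsilon)k}s^\kappa)$ distinguishes the instances with $\mathrm{opt}\le k$ from*

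*(a) those with $\mathrm{opt}>\max(k,s^{1-\varepsilon})$, or from*

*(b) those with $\mathrm{opt}>k$ that have no consistent 2AFA with at most $k^{\delta k}$ states.*

*Moreover,*

*(c) no weak proper learner runs in time $O(k^{(\sigma-1-\varepsilon)k}L^\kappa)$.*

**Corollary 3.** *Fix $\sigma\ge2$ and an integer $\kappa\ge 1$. Unless NP = RP, no polynomial-time algorithm finds, for every sample, a consistent 2AFA with at most $\mathrm{opt}^\kappa$ states.*

Both statements follow from one unconditional reduction.

**Proposition 4.** *Fix $\sigma\ge 2$ and $\ell$. There are a constant $k_0$ and a randomized procedure with the following properties. Given an $\ell$-CNF formula $\varphi$ in $n$ variables, with $n$ sufficiently large, and an integer $K\ge n$, the procedure outputs one labelled word in time $K^{O(1)}$.*

1. *If $\varphi$ is satisfiable, a single DFA with $t+k_0$ states classifies every possible output correctly.*
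2. *If $\varphi$ is unsatisfiable, every DFA with at most $2^K$ states, and every 2AFA with at most $K$ states, classifies the output correctly with probability at most $1/2+2^{-K}$.*

The intuition is that the word is a program, which the automaton runs on the assignment stored in its table. The program computes a sum of inner products. A satisfying assignment reduces each inner product to the product of two bits. Without such an assignment, much more information has to be carried along the word.

### A Linear System with a Gap

**Lemma 5.** *Let $F$ be a finite field, let $n,\lambda\ge1$ and $d=n\lambda^2$, and let $D'\subseteq F$ with $|D'|>5nd$. For each $p\in D'$, let $L_p\subseteq F$ have at most $\lambda$ elements, and put $r=\max_p|L_p|$. Suppose that for $0\le j\le3d$ there is a polynomial $\mu_j\in F[X]$ of degree at most $nj$ with*
$$\mu_j(p)=\sum_{z\in L_p}z^j\qquad\text{for all }p\in D',$$
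*where $0^0=1$. Then there are $f_0,\dots,f_{r-1}\in F[X]$ of degree at most $d$ such that, for all but at most $d$ points $p\in D'$,*
$$Y^r+\sum_{i<r}f_i(p)Y^i=\prod_{z\in L_p}(Y-z).$$

*Proof.* The case $r=0$ is trivial, so let $r\ge1$. Let $H=(\mu_{i+j})_{0\le i,j<r}$ and $\Delta=\det H$. Then $\deg\Delta\le nr(r-1)\le d$. For $p\in D'$, the matrix $H(p)$ is the product of the Vandermonde matrix $(z^i)_{i<r,\,z\in L_p}$ with its transpose. So $\Delta(p)\ne0$ exactly when $|L_p|=r$. In particular, $\Delta\neq0$.

Define $f_i\in F(X)$ by requiring
$$\mu_{j+r}+\sum_{i<r}f_i\,\mu_{j+i}=0\tag{3}$$
for $0\le j<r$. By Cramer's rule, each $\Delta f_i$ is a polynomial of degree at most $nr^2\le d$.

Let $p\in D'$ with $\Delta(p)\ne0$. The coefficients of $\prod_{z\in L_p}(Y-z)$ satisfy (3) at $p$ for every $j\le3d-r$. Since $H(p)$ is invertible, these coefficients are the values $f_i(p)$. This gives the asserted identity outside the at most $d$ roots of $\Delta$. It remains to prove that the $f_i$ are polynomials. Their degrees are then at most $d$.

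For $j\le3d-r$, multiply the left side of (3) by $\Delta$. The result is a polynomial of degree at most $d+3nd$ with more than $5nd-d\ge d+3nd$ roots. So (3) holds for all these $j$.

Put $v_j=(\mu_j,\dots,\mu_{j+r-1})^{\mathsf T}$. Then $v_{j+1}=Gv_j$ for $j\le3d-r$, where $G$ is the companion matrix of $Y^r+\sum_i f_iY^i$. Let $\Lambda_j$ be the $F[X]$-module generated by $v_0,\dots,v_j$. The quotient $F[X]^r/\Lambda_{r-1}$ has dimension $\deg\Delta\le d$ over $F$. Hence one of the $d+1$ inclusions in
$$\Lambda_{r-1}\subseteq\Lambda_r\subseteq\dots\subseteq\Lambda_{r+d}$$
is an equality, say $\Lambda_j=\Lambda_{j+1}$. The indices are in range because $r\le d$.

Now $G\Lambda_j\subseteq\Lambda_j$, and $\Lambda_j$ is free of rank $r$. In a basis of $\Lambda_j$, the map $G$ has entries in $F[X]$. Its characteristic polynomial therefore has coefficients in $F[X]$. $\square$

The *weight* $|y|$ of a vector $y$ is its number of nonzero entries.

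**Lemma 6.** *Given an $\ell$-CNF formula $\varphi$ and an integer $\rho\ge1$, one can construct the following in time $(n\rho)^{O(1)}$:*

- *a linear system $\Gamma y=e$ over $\mathbb F_2$, whose index set $J$ of unknowns is partitioned into $B$ blocks;*
- *a map $x\mapsto y^x$ from $\mathbb F_2^n$ to $\mathbb F_2^J$, each coordinate of which is given as the truth value of a conjunction of affine equations in $x$.*

*If $x$ satisfies $\varphi$, then $y^x$ is a solution with at most one $1$ in each block. If $\varphi$ is unsatisfiable, then every solution has weight greater than $\rho B$.*

*Proof.* A *type of a clause* $C$ is a pair $\theta=(C,\beta_\theta)$, where $\beta_\theta$ is an assignment to the variables of $C$ that satisfies $C$. We add one further type $0$, whose assignment is empty. Let $h$ be the number of types, and put $\lambda=2h\rho$ and $d=n\lambda^2$. Let $F$ be the smallest field of characteristic $2$ with at least $12nhd\lambda$ elements. Choose distinct $\xi_1,\dots,\xi_n\in F$, and put $D=F\setminus\{\xi_1,\dots,\xi_n\}$.

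For a type $\theta$, let $V_\theta$ be the product of the factors $X-\xi_i$ over the variables $x_i$ assigned by $\beta_\theta$. Let $I_\theta$ be the polynomial of degree less than $\deg V_\theta$ with $I_\theta(\xi_i)=\beta_\theta(x_i)$ for these variables. Thus $V_0=1$ and $I_0=0$.

The unknowns are $y(\theta,p,z)$ for $p\in D$ and $z\in F$. There is one block for each pair $(\theta,p)$, so $B=h|D|$. Write
$$L(\theta,p)=\{z\mid y(\theta,p,z)=1\},\qquad U(\theta,p)=\{I_\theta(p)+V_\theta(p)z\mid z\in L(\theta,p)\}.$$
The system consists of the following conditions.

- **(E1)** Each $L(0,p)$ has odd size.
- **(E2)** For each clause $C$ and each $p$, the set $U(0,p)$ is the symmetric difference of the sets $U(\theta,p)$ over the types $\theta$ of $C$.
- **(E3)** For each $\theta$ and $0\le j\le3d$, the function $p\mapsto\sum_{z\in L(\theta,p)}z^j$ agrees on $D$ with a polynomial of degree at most $nj$.

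These conditions are affine over $\mathbb F_2$. For (E2), note that $V_\theta(p)\ne0$. For (E3), expand the parity checks of the Reed–Solomon code in a basis of $F$ over $\mathbb F_2$.

Let $Q_x$ be the polynomial of degree less than $n$ with $Q_x(\xi_i)=x_i$ for all $i$. Set $y^x(\theta,p,z)=1$ exactly when $x$ extends $\beta_\theta$ and $Q_x(p)=I_\theta(p)+V_\theta(p)z$. This is a conjunction of affine equations, since $Q_x(p)$ is $\mathbb F_2$-linear in $x$.

If $x$ extends $\beta_\theta$, then $(Q_x-I_\theta)/V_\theta$ is a polynomial of degree less than $n$, and $L(\theta,p)$ consists of its value at $p$. Otherwise $L(\theta,p)$ is empty. This gives (E1), (E3) and the claim about blocks. If $x$ satisfies $\varphi$, then it extends exactly one type of each clause, which gives (E2).

Now let $y$ be a solution of weight at most $\rho B=\lambda|D|/2$. We show that $\varphi$ is satisfiable. Let $D'$ consist of the points $p$ with $\sum_\theta|L(\theta,p)|\le\lambda$. Then $|D'|\ge|D|/2>5nhd\lambda$. Apply Lemma 5 to each type $\theta$, obtaining $r_\theta\le\lambda$ and polynomials $f_{\theta,i}$. Put
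$$g_\theta(X,Y)=(Y-I_\theta)^{r_\theta}+\sum_{i<r_\theta}f_{\theta,i}\,V_\theta^{\,r_\theta-i}\,(Y-I_\theta)^i .$$
This polynomial is monic in $Y$. For every variable $x_i$ assigned by $\beta_\theta$, it satisfies
$$g_\theta(\xi_i,Y)=(Y-\beta_\theta(x_i))^{r_\theta}.\tag{4}$$
For all but at most $hd$ points $p\in D'$, we have $g_\theta(p,Y)=\prod_{u\in U(\theta,p)}(Y-u)$ for all $\theta$ simultaneously.

Fix a clause $C$, and let $g_C$ be the product of the $g_\theta$ over its types. We claim that $g_0$ divides $g_C$. Give $X$ weight $1$ and $Y$ weight $d+n$. Then $g_\theta$ has weighted degree $(d+n)r_\theta$, attained by $Y^{r_\theta}$. Dividing by $g_0$ with respect to $Y$ therefore never raises the weighted degree. So the coefficients of the remainder of $g_C$ have degree at most $(d+n)h\lambda\le2dh\lambda$ in $X$. By (E2), they vanish at all the non-exceptional points above, and there are more than $4nhd\lambda$ of these. The remainder is thus zero.

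By (E1), $r_0\ge1$. Choose an irreducible factor $g$ of $g_0$ in $F[X,Y]$. Since $g_0$ is monic in $Y$, we may take $g$ monic and of positive degree in $Y$. For every clause $C$, the polynomial $g$ divides $g_\theta$ for some type $\theta$ of $C$. By (4), for each variable $x_i$ of $C$, the value $\beta_\theta(x_i)$ is the only root of $g(\xi_i,Y)$. This value does not depend on $C$. So the chosen assignments $\beta_\theta$ agree, and together they satisfy $\varphi$. $\square$

### Computing with a Table

We need five bits of working memory. Copying the table once for each memory content would lose a constant factor in the exponent. Instead, the memory contents take turns in using a single copy.

Let $M=\mathbb F_2^5$ be the set of contents of five one-bit registers. An *instruction* consists of a cell $(i,c)$, a number $1\le j\le t-1$, and two maps $\psi_0,\psi_1\colon M\to M$. It applies $\psi_1$ to the memory if $\tau(i,c)\ge j$, and $\psi_0$ otherwise.

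**Lemma 7.** *There is a constant $k_0$ such that every table $\tau$ has a DFA $A'_\tau$ with $t+k_0$ states, including a state $\langle z\rangle$ for each $z\in M$, with the following property. Every instruction has a nonempty word of length $O(t)$, independent of $\tau$ and computable in polynomial time, that leads from each $\langle z\rangle$ to the state representing the updated memory.*

*Proof.* Let $Z$ consist of $M$, a disjoint copy $\{\bar z\mid z\in M\}$, and two symbols $\top,\bot$. The automaton has table states $q_0,\dots,q_{t-1}$ and exit states $E_0,E_1,E_2$. For each $z\in Z$, it also has a ready state $\langle z\rangle$ and waiting states $W(z,1),\dots,W(z,4)$.

A *command* is a map that sends each element of $Z$ to $q_0$, to a ready state, or to a state of the form $W(z,1)$. List the constantly many commands as $\pi_1,\dots,\pi_\nu$, and add states $\langle z,j\rangle$ for $z\in Z$ and $1\le j\le\nu$. With $q_t:=E_0$ and $W(z,5):=\langle z\rangle$, the transitions are as follows.

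| state | on $a$ | on $c\ne a$ |
|---|---|---|
| $q_i$, $i<t$ | $q_{i+1}$ | $q_{\tau(i,c)}$ |
| $E_0$ | $E_0$ | $E_1$ |
| $E_1$ | $E_1$ | $E_2$ |
| $E_2$ | $\langle\top\rangle$ | $\langle\bot\rangle$ |
| $\langle z\rangle$ | $\langle z,1\rangle$ | $\langle z\rangle$ |
| $\langle z,j\rangle$ | $\langle z,\min(j+1,\nu)\rangle$ | $\pi_j(z)$ |
| $W(z,j)$, $j\le4$ | $W(z,j)$ | $W(z,j+1)$ |

The word $a^jb$ executes the command $\pi_j$: it leads from $\langle z\rangle$ to $\pi_j(z)$. Next, consider
$$\mathrm{look}(i,c,j)=a^i\,c\,a^{t-j}\,b\,a^t\,b\,a\,b\,b .$$
This word has five letters other than $a$, and the last two are adjacent. So it leads from $W(z,1)$ to $\langle z\rangle$. From $q_0$ there are two cases.

- If $\tau(i,c)\ge j$, the prefix $a^ica^{t-j}$ leads to $E_0$. Then $ba^t$ leads to $E_1$, and $babb$ leads to $\langle\top\rangle$.
- Otherwise, the prefix leads to a table state. Then $ba^t$ leads to $E_0$, and $babb$ leads to $\langle\bot\rangle$.

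The word of an instruction contains the following three parts for each $z\in M$ in turn.

1. The command that sends $z$ to $q_0$, and every other $z'\in Z$ to $W(z',1)$.
2. The word $\mathrm{look}(i,c,j)$.
3. The command that sends $\top$ to $\langle\overline{\psi_1(z)}\rangle$, $\bot$ to $\langle\overline{\psi_0(z)}\rangle$, and every other $z'$ to $\langle z'\rangle$.

The word ends with a command that sends each $\bar z$ to $\langle z\rangle$.

A run that starts in $\langle z\rangle$ returns to this state after every turn before that of $z$. In the turn of $z$, it moves to the barred copy of the correct result. It returns there after every later turn, and the final command removes the bar. $\square$

Let $x=x(\tau)$. Every Boolean function of one cell value is a sum modulo $2$ of threshold predicates $[\tau(i,c)\ge j]$. So $O(nt)$ instructions evaluate any affine form in $x$ in register 1. Accumulating conjunctions in register 2 yields any coordinate of $y^x$.

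Hence, for each $u\in\mathbb F_2^J$, a program of polynomial length adds $u\cdot y^x$ to a chosen one of the registers 3, 4, 5 and preserves the other two. This program does not depend on $\tau$. Operations that involve only the registers are instructions with $\psi_0=\psi_1$.

We start $A'_\tau$ with all registers zero. Its accepting states are the states $\langle z\rangle$, $z\in M$, in which register 5 holds $1$.

### Proof of Proposition 4

Apply Lemma 6 with $\rho=K^2$, and put $R=4\lceil\log|J|\rceil+4$. Choose $u_1,v_1,\dots,u_R,v_R\in\mathbb F_2^J$, and a vector $\eta$ indexed by the rows of $\Gamma$, uniformly and independently. With $\odot$ denoting the coordinatewise product, set
$$\gamma=\Gamma^{\mathsf T}\eta+\sum_{i=1}^Ru_i\odot v_i .$$
The label is $\eta\cdot e$. Write $u^{(j)}$ for the vector $u$ with all entries outside block $j$ set to zero.

The output word encodes a program. For each $i\le R$ and each block $j\le B$, it has two consecutive *segments*.

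- The first clears register 3 and adds $u_i^{(j)}\cdot y^x$ to it.
- The second clears register 4, adds $v_i^{(j)}\cdot y^x$ to it, and then adds the product of registers 3 and 4 to register 5.

The very last segment also adds $\gamma\cdot y^x$ to register 5. There are $S=2RB$ segments, and the construction takes time $K^{O(1)}$.

Suppose that $x=x(\tau)$ satisfies $\varphi$. Since $y^x$ has at most one $1$ in each block,
$$(u_i^{(j)}\cdot y^x)(v_i^{(j)}\cdot y^x)=(u_i\odot v_i)^{(j)}\cdot y^x.$$
So register 5 ends with the value
$$\Big(\gamma+\sum_iu_i\odot v_i\Big)\cdot y^x=\eta\cdot\Gamma y^x=\eta\cdot e .$$
Thus $A'_\tau$ is always correct.

Now suppose that $\varphi$ is unsatisfiable. Give $u=(u_i)_i$ to Alice, and give $v=(v_i)_i$ and $\gamma$ to Bob. Alice then knows the odd-numbered segments and Bob the even-numbered ones.

We first bound the correlation of the label with a rectangle. For fixed $u,v$ and any vector $\gamma'$, Fourier expansion of the indicator function gives
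$$\mathbb E_\eta\big[(-1)^{\eta\cdot e}\,\mathbf 1[\gamma=\gamma']\big]=2^{-|J|}\sum_{y:\ \Gamma y=e}(-1)^{y\cdot(\gamma'+\sum_iu_i\odot v_i)} .$$
For any sets $\mathcal A$ and $\mathcal B$ of inputs of Alice and Bob, it follows that
$$
\mathbb E\big[(-1)^{\eta\cdot e}\,\mathbf 1_{\mathcal A}(u)\,\mathbf 1_{\mathcal B}(v,\gamma)\big]
=\sum_{y:\ \Gamma y=e}\mathbb E_{u,v,\gamma'}\big[\mathbf 1_{\mathcal A}(u)\,\mathbf 1_{\mathcal B}(v,\gamma')\,(-1)^{y\cdot\gamma'+\sum_iy\cdot(u_i\odot v_i)}\big],
\tag{5}
$$
where $u,v,\gamma'$ on the right are uniform and independent.

Lindsey's lemma states that the inner product of two uniform vectors in $\mathbb F_2^r$ has correlation at most $2^{-r/2}$, in absolute value, with any rectangle (see Kushilevitz and Nisan, 1997). In the term for $y$, fix $\gamma'$ and all coordinates of $u,v$ outside the support of $y$. What remains is an inner product of length $R|y|$, so the term is at most $2^{-R|y|/2}$ in absolute value. Every solution has weight greater than $\rho B$, and $|J|\le2^{R/4-1}$. Hence the absolute value of (5) is at most
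$$\sum_{j>\rho B}|J|^j\,2^{-Rj/2}\le 2^{-R\rho B/4}=2^{-SK^2/8}.\tag{6}$$

Next, we show that the players can evaluate either kind of automaton with $O(SK\log K)$ bits of communication. For a DFA with at most $2^K$ states, they announce the state after each segment.

For a 2AFA with at most $K$ states, attach the endmarkers to the outer segments. Call a configuration a *border configuration* if the head is on the first or last cell of a segment. There are at most $2SK$ of these, and each can be named with $O(\log K)$ bits.

The players maintain a public set $\mathcal W$ of border configurations, initially empty, and take turns. The current player computes the least set of configurations in their own segments that is closed under the winning rules. In doing so, a configuration in a segment of the other player counts as winning exactly if it lies in $\mathcal W$. The player then adds one new border configuration from this set to $\mathcal W$, or passes if there is none. The protocol stops after two consecutive passes, hence after $O(SK)$ turns.

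By induction, every configuration computed by a player is winning. At termination, the union of the two players' sets is closed under the winning rules, so it contains all winning configurations. The initial configuration is a border configuration. The word is therefore accepted exactly if this configuration lies in $\mathcal W$.

In both cases, the protocol partitions the inputs into $2^{O(SK\log K)}$ rectangles on which the answer is constant. By (6), the answer equals the label with probability at most
$$\tfrac12+2^{O(SK\log K)-SK^2/8}.$$
For sufficiently large $n$, this is at most $1/2+2^{-K}$, since $K\ge n$. $\square$

### Proofs of Theorem 2 and Corollary 3

Put $k=t+k_0$ and $\alpha=\varepsilon/(4\sigma)$. By (1), $k^{(\sigma-1-\varepsilon)k}\le2^{(1-4\alpha)n}$ for large $n$. By randomized SETH, we can fix an $\ell$ for which satisfiability has no bounded-error algorithm running in time $O(2^{(1-\alpha)n})$. In each part, we construct such an algorithm from the one assumed to exist.

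We build samples by independent calls to Proposition 4. If a word receives both labels, the formula is unsatisfiable and we stop. If the formula is satisfiable, the sample always has $\mathrm{opt}\le k$.

If the formula is unsatisfiable, each automaton covered by the proposition is correct on a given call with probability at most $3/4$. For a family $\mathcal H$ of such automata, a union bound shows that $O(\log|\mathcal H|)$ calls eliminate all of $\mathcal H$ with probability at least $0.99$. A constant number of repetitions reduces the total error as needed.

*(a)* Take $K=n$ and $T=2^{\lceil\alpha n/\kappa\rceil}$. Let $\mathcal H$ be the family of DFAs with at most $T$ states. Then $O(T\log T)$ calls suffice, so $s\le Tn^{O(1)}$. For large $n$, we have $T>\max(k,s^{1-\varepsilon})$. The assumed algorithm therefore decides satisfiability in time $2^{(1-3\alpha)n}n^{O(1)}$.

*(b)* Take $K=\max(n,\lceil k^{\delta k}\rceil)$. By (1), $k\le K\le2^{2\delta n}$ for large $n$. Let $\mathcal H$ be the family of 2AFAs with at most $K$ states, which includes the $k$-state DFAs. Then $O(K^2)$ calls suffice. The sample has size $K^{O(1)}$ and is built in time $K^{O(1)}$, with exponents depending only on $\sigma$ and $\ell$. Choose $\delta$ so small that both quantities are at most $2^{\alpha n/\kappa}$. The total time is again $2^{(1-3\alpha)n}n^{O(1)}$.

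*(c)* Take $K=n$, so that $L=n^{O(1)}$. Run the learner on examples from Proposition 4, and abort if it exceeds its time bound. For large $n$, any DFA that it writes down has fewer than $2^n$ states.

If the formula is unsatisfiable, this DFA has error at least $1/2-2^{-n}$. If the formula is satisfiable, the learner outputs a DFA with error at most $1/2-1/k$ with probability at least $2/3$. Testing the DFA on $O(k^2)$ fresh examples separates the two cases, and an aborted run is answered by "unsatisfiable". The total time is $2^{(1-4\alpha)n}n^{O(1)}$. This proves Theorem 2. $\square$

For Corollary 3, take $\ell=3$ and $K=\max(n,k^\kappa)$, and make $O(K^2)$ calls. This takes polynomial time. Run the assumed algorithm, and check whether it returns a consistent 2AFA with at most $K$ states. It does so if the formula is satisfiable. Otherwise, with probability at least $0.99$, no such automaton exists. Hence NP $\subseteq$ BPP, which implies NP = RP. $\square$

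## 5. Comparison with Earlier Constructions

### The Reduction of Lingg et al. (2022)

This reduction maps a formula with $n$ variables and $m$ clauses to an instance with $k=n+m$. Trying all assignments decides these instances in time $2^k$ times a polynomial. They therefore cannot yield a bound of the form $2^{\Omega(k\log k)}$. In Section 3, clauses cost no states, and each transition of the table carries about $\log k$ variables.

### The Reduction of Dumitru et al. (2026)

Here the starting point is the colouring problem for a graph $(V,E)$, and the state bound exceeds $|V|$. Colouring can be solved in time $2^{O(|V|)}$, so these instances can also be decided in time $2^{O(k)}$ times a polynomial. Their samples are prefix-closed, which ours are not.

### The Role of Additional States

Multiplying the number of states by a constant divides the exponent in the lower bound by that constant. Even one bit of memory, added by the usual product construction, would thus lose the tight bound. Lemma 7 avoids this because its overhead is additive.

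Two limits of our results remain. The reduction in Section 4 is randomized, so Theorem 2 needs randomized SETH, whereas Theorem 1 needs only the deterministic hypothesis. Also, parts (a) and (c) of Theorem 2 concern deterministic hypotheses only. For nondeterministic ones, we obtain the bound of part (b).
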